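# TreeBayes: A Simple Analysis of TreeGrad-Ranker via One Recursion for Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We re-examine TreeGrad-Ranker, which Li, Yu and Low (2026) proposed for ranking the features behind a prediction of a decision tree. Their main theorem states that its scores are averages of marginal contributions with strictly positive weights, and that they satisfy the axioms of dummy, equal treatment and monotonicity. It rests on computing the gradient of the multilinear extension, anywhere on the closed unit cube, in $O(L)$ time for a tree with $L$ leaves. Existing derivations of this gradient expand the tree into its leaves, regroup the terms to handle repeated features, and then either avoid the boundary of the cube or treat it by a second traversal. We replace all three steps with one identity, which is Bayes' rule at a single split. Differentiating it gives TreeBayes, a six-line $O(L)$-time recursion whose only case distinction is whether a node is a leaf. The axioms then follow by averaging and relabeling, for gradient ascent and ADAM at once. As by-products, we obtain an explicit lower bound on the weights and the full symmetry axiom.

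## 1 Introduction

Predictions of decision trees are commonly explained by giving each feature a score, most often its Shapley or Banzhaf value. Each score averages exponentially many marginal contributions, yet for trees it can be computed in polynomial time (Lundberg et al., 2020). With $L$ leaves and depth $D$, the Shapley value takes $O(LD)$ time (Yu et al., 2022) and the Banzhaf value takes $O(L)$ time (Karczmarz et al., 2022).

Recently, Li et al. (2026) argued that the linearity of these values limits how well they rank features. Their alternative, TreeGrad-Ranker, optimizes an objective built from the multilinear extension (Owen, 1972) and averages the gradients met along the way. They show that each gradient costs $O(L)$ time, and their Theorem 1 establishes the axioms satisfied by the resulting scores.

Theirs is the only proof of that theorem we know of, but the gradient computation has other treatments. Wettenstein et al. (2026) and Mohammadi et al. (2026) use the telescoping idea of Yu et al. (2022), and the most compact account we know is that of Guha (2026, Sections 2.3 and 3.3). These works need only interior points of the cube, and they divide by factors that can vanish on its boundary. However, TreeGrad-Ranker clips its iterates and does reach the boundary. Is there one short argument that covers the whole cube?

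In this work, we give such an argument and obtain a self-contained proof of the theorem, including the $O(L)$ bound.

- We show that the multilinear extension at a node is a convex combination of those at its two children, after one coordinate is updated (Lemma 1). The update has a single denominator, which is positive on the closed cube.
- Differentiating this identity yields TreeBayes (Algorithm 1), whose correctness is a direct induction (Proposition 1). Neither repeated features nor boundary points need separate treatment.
- We prove the main theorem (Theorem 1) for both optimizers together. Equal treatment follows from relabeling the features, in place of the term-by-term comparison of gradients in the original proof.

Several ingredients are borrowed. The averaging step in Theorem 1 is that of Li et al. (2026). Distinguishing the child that the instance follows goes back to TreeShap (Lundberg et al., 2020). Algorithm 1 is an instance of reverse-mode differentiation (see Baur & Strassen, 1983), which Abramovich et al. (2025) applied to Banzhaf values in databases. Normalizing at every step is familiar from hidden Markov models (Rabiner, 1989), and the equivariance of gradient methods is standard (e.g., Abbe & Boix-Adserà, 2022). To our knowledge, Lemma 1 and its use for this problem are new. Our proofs invoke none of the cited results.

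## 2 Background

**Notation.** The features are $[N]=\{1,\dots,N\}$, and the instance $\mathbf x\in\mathbb R^N$ is fixed. We abbreviate $S\cup\{i\}$ to $S\cup i$, and likewise for set differences. The tree is binary, with root $r$, depth $D$ and $L$ leaves. As in Li et al. (2026), every feature occurs in the tree, so $N<L$. Arithmetic is exact and has unit cost.

Each node $v$ covers $c_v>0$ training points, and each leaf $v$ predicts $\varrho_v$. Whenever a non-leaf node $v$ is under discussion,

- $i$ is the feature it splits on;
- $a$ is the child that $\mathbf x$ follows, and $b$ is the other child;
- $w=c_a/c_v\in(0,1)$, so that $c_b/c_v=1-w$.

The set function to be explained is $f_{\mathbf x}:=f_r$, where for $S\subseteq[N]$,

$$
f_v(S):=\begin{cases}
\varrho_v, & v\text{ is a leaf},\\
f_a(S), & v\text{ is not a leaf and } i\in S,\\
w f_a(S)+(1-w)f_b(S), & v\text{ is not a leaf and } i\notin S.
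\end{cases}\tag{1}
$$

A feature may be split on any number of times along a path.

### 2.1 Multilinear Extensions and Axioms

The multilinear extension of $U:2^{[N]}\to\mathbb R$ is the polynomial

$$
\overline U(\mathbf z):=\sum_{S\subseteq[N]}U(S)\prod_{j\in S}z_j\prod_{j\notin S}(1-z_j).\tag{2}
$$

It is affine in each coordinate. Write $\Delta_iU(S):=U(S\cup i)-U(S)$. Differentiating Eq. (2) gives Owen's formula

$$
\nabla_i\overline U(\mathbf z)=\sum_{S\subseteq[N]\setminus i}P_{i,\mathbf z}(S)\,\Delta_iU(S),
\qquad
P_{i,\mathbf z}(S):=\prod_{j\in S}z_j\prod_{j\notin S\cup i}(1-z_j).\tag{3}
$$

For $\mathbf z\in[0,1]^N$, $P_{i,\mathbf z}$ is the distribution of a random set that contains each $j\ne i$ independently with probability $z_j$.

A permutation $\sigma$ of $[N]$ relabels vectors by $(\sigma\mathbf z)_{\sigma(j)}=z_j$ and set functions by $(\sigma U)(\sigma S)=U(S)$. We consider four axioms for a map $U\mapsto\boldsymbol\zeta(U)\in\mathbb R^N$.

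1. **Dummy:** if $\Delta_iU(S)=C$ for all $S\subseteq[N]\setminus i$, then $\zeta_i(U)=C$.
2. **Monotonicity:** if $\Delta_iU(S)\ge0$ for all $S\subseteq[N]\setminus i$, then $\zeta_i(U)\ge0$; likewise with $\le$.
3. **Equal treatment:** if $U(S\cup i)=U(S\cup j)$ for all $S\subseteq[N]\setminus\{i,j\}$, then $\zeta_i(U)=\zeta_j(U)$.
4. **Symmetry:** $\boldsymbol\zeta(\sigma U)=\sigma\boldsymbol\zeta(U)$ for every permutation $\sigma$.

### 2.2 TreeGrad and Its Telescoping Variants

This subsection serves only for comparison.

**Expansion into leaves.** For a leaf $u$ and a feature $j$, consider the splits on $j$ along the path to $u$. Let $\gamma_{j,u}$ be $0$ if $\mathbf x$ violates one of them, and the product of their inverse cover fractions otherwise. The gradient routine of Li et al. (2026), called TreeGrad, starts from

$$
\nabla_i\overline f_{\mathbf x}(\mathbf z)=\sum_{\text{leaves }u}\frac{(\gamma_{i,u}-1)H_u}{1-z_i+z_i\gamma_{i,u}},
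\qquad
H_u=\frac{\varrho_uc_u}{c_r}\prod_j(1-z_j+z_j\gamma_{j,u}).\tag{4}
$$

**Regrouping.** Eq. (4) can have $\Theta(LD)$ nonzero terms over all $i$. To reach $O(L)$ time, TreeGrad groups the leaves by the last edge labeled $i$ on their paths. It finds each group sum by subtracting subtree sums at the nearest ancestor edge with the same label. The variants instead write $(\gamma_{i,u}-1)/(1-z_i+z_i\gamma_{i,u})$ as a telescoping sum along the path and exchange the order of summation.

**Why the boundary matters.** The denominator in Eq. (4) is zero when $z_i=1$ and $\gamma_{i,u}=0$. The full version of TreeGrad therefore has a second recursive procedure, and it distinguishes paths with no, one, or several vanishing factors.

As a running example, take two consecutive splits on a single feature, both with $w=\frac12$. Let the leaf reached by $\mathbf x$ lie below both and predict $1$, and let the other two leaves predict $0$. Then $\overline f_{\mathbf x}(z)=\frac14+\frac34z$. With the learning rate $5$ used by Li et al. (2026), one step of projected gradient ascent moves $z=\frac12$ to $z=1$, where Eq. (4) is undefined.

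## 3 What Does One Split Reveal?

Eqs. (1) and (2) describe an experiment. First draw a set $S$ that contains each $j$ independently with probability $z_j$. Then walk down from $v$, moving to $a$ surely if $i\in S$ and with probability $w$ otherwise. The expected value of the final leaf is $\overline f_v(\mathbf z)$.

Put $y=z_i$. The first move goes to $a$ with probability $q=y+(1-y)w$. By Bayes' rule, the probability that $i\in S$ becomes $y/q$ after a move to $a$, and $0$ after a move to $b$. The move says nothing about the other features. What remains is thus the same experiment on a subtree, with one coordinate of $\mathbf z$ changed.

In formulas about a non-leaf node, we display only the $i$-th argument of each function. The other arguments keep their values $z_j$.

**Lemma 1.** *Let $v$ be a non-leaf node and $q:=w+(1-w)y$. Whenever $q\ne0$,*

$$
\overline f_v(y)=q\,\overline f_a(y/q)+(1-q)\,\overline f_b(0).\tag{5}
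$$

*If $y\in[0,1]$, then $q\ge w>0$ and $y/q\in[0,1]$.*

All proofs are in Appendix A. The update of $y$ is what accounts for repeated features. Without it, the running example would evaluate to $(1+z)^2/4$, which is wrong. As for the boundary, only the move to $b$ can have probability zero, and its update involves no division.

## 4 An $O(L)$-Time TreeBayes for TreeGrad-Ranker

**Differentiating the recursion.** Eq. (5) holds on a neighborhood of the cube, so it can be differentiated at boundary points too. The derivatives of $q$ and $y/q$ with respect to $y$ are $1-w$ and $w/q^2$. Hence

$$
\nabla_j\overline f_v(y)=q\,\nabla_j\overline f_a(y/q)+(1-q)\,\nabla_j\overline f_b(0)\qquad(j\ne i),\tag{6}
$$

$$
\nabla_i\overline f_v(y)=\frac wq\,\nabla_i\overline f_a(y/q)+(1-w)\big[\overline f_a(y/q)-\overline f_b(0)\big].\tag{7}
$$

Algorithm 1 transcribes Eqs. (5)–(7). To avoid rescaling a whole vector at each node, it passes the factors $q$ and $1-q$ down the tree in a scalar $p$.

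**Algorithm 1: TreeBayes.** The input is the tree, the instance $\mathbf x$ and a point $\mathbf z\in[0,1]^N$. All calls share the arrays $\mathbf z$ and $\mathbf g$, and every other variable is local.

```
Function traverse(v, p):
1    if v is a leaf: return ϱ_v
2    y ← z[i];   s ← g[i];   q ← w + (1−w)·y
3    z[i] ← 0;                 B ← traverse(b, p·(1−q))
4    z[i] ← y/q;   g[i] ← 0;   A ← traverse(a, p·q)
5    z[i] ← y;     g[i] ← s + (w/q²)·g[i] + p·(1−w)·(A−B)
6    return q·A + (1−q)·B

g ← 0;   traverse(r, 1);   output g
```

**Proposition 1.** *For every $\mathbf z\in[0,1]^N$, Algorithm 1 outputs $\nabla\overline f_{\mathbf x}(\mathbf z)$ in $O(L)$ time and $O(N+D)\subseteq O(L)$ working space.*

In the running example at $z=1$, both splits have $q=1$. The lower split returns $1$ and leaves $g_1=\frac12$. The root then sets $g_1=\frac12\cdot\frac12+\frac12\cdot1=\frac34$, as required.

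**Feature scores.** TreeGrad-Ranker ascends the objective $\frac12(\overline U(\mathbf z)-\overline U(\mathbf 1_N-\mathbf z))$ with $U=f_{\mathbf x}$. Given $T\ge1$ and $\epsilon>0$, it starts from $\mathbf z^{(1)}=\frac12\mathbf 1_N$ and computes, for $t=1,\dots,T$,

$$
\mathbf g^{(t)}=\tfrac12\big[\nabla\overline U(\mathbf z^{(t)})+\nabla\overline U(\mathbf 1_N-\mathbf z^{(t)})\big],
\qquad
\mathbf z^{(t+1)}=\mathrm{Proj}\big(\mathbf z^{(t)}+\epsilon\,\mathbf d^{(t)}\big),
$$

where $\mathrm{Proj}$ clips each entry to $[0,1]$. It returns $\boldsymbol\zeta(U):=\frac1T\sum_{t=1}^T\mathbf g^{(t)}$.

Gradient ascent takes $\mathbf d^{(t)}=\mathbf g^{(t)}$. The version with ADAM (Kingma & Ba, 2015) has constants $\beta_1,\beta_2\in[0,1)$ and $\epsilon'>0$. It starts from $\mathbf m^{(0)}=\mathbf n^{(0)}=\mathbf 0_N$ and takes, entry by entry,

$$
\begin{gathered}
\mathbf m^{(t)}=\beta_1\mathbf m^{(t-1)}+(1-\beta_1)\mathbf g^{(t)},\qquad
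\mathbf n^{(t)}=\beta_2\mathbf n^{(t-1)}+(1-\beta_2)(\mathbf g^{(t)})^2,\\
\mathbf d^{(t)}=\frac{\mathbf m^{(t)}/(1-\beta_1^t)}{\sqrt{\mathbf n^{(t)}/(1-\beta_2^t)+\epsilon'}}.
\end{gathered}
$$

The scores are determined by the gradients, whichever exact routine supplies them. TreeBayes can therefore take the place of TreeGrad, whose pseudo-code we do not analyze.

**Theorem 1.** *For either optimizer, every $U:2^{[N]}\to\mathbb R$ and every $i\in[N]$,*

$$
\zeta_i(U)=\sum_{S\subseteq[N]\setminus i}\omega_i(S;U)\,\Delta_iU(S),
\quad\text{where }\ \omega_i(S;U)\ge\frac{2^{1-N}}{T}>0
\ \text{ and }\sum_{S\subseteq[N]\setminus i}\omega_i(S;U)=1.\tag{8}
$$

*The map $\boldsymbol\zeta$ satisfies dummy, monotonicity, equal treatment and symmetry. For $U=f_{\mathbf x}$, it is computed in $O(TL)$ time and $O(L)$ space.*

Taking $U=f_{\mathbf x}$ gives Theorem 1 of Li et al. (2026).

**Remark 1.** Without linearity, symmetry does not follow from the other three axioms. For $N=3$, return the Shapley value if $U(\{1\})<0$ and the Banzhaf value otherwise. This rule satisfies those three axioms. Yet for $U(S)=\mathbb 1_{S=[3]}-\mathbb 1_{1\in S}$, swapping features $1$ and $2$ changes the score of feature $3$ from $\frac13$ to $\frac14$.

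## 5 Comparison with Earlier Proofs

The table lists the steps each approach needs. The telescoping derivation is also short, but it applies only where no factor vanishes, so it does not cover the iterates of TreeGrad-Ranker.

| Step | Li et al. (2026) | Telescoping variants | This work |
|---|---|---|---|
| Form of $\overline f_{\mathbf x}$ | sum over leaves of products over features | the same | Eq. (5) |
| Repeated features | leaf groups and ancestor links | telescoped logarithmic derivatives | no extra step |
| Points with $z_i=1$ | second traversal for vanishing factors | not treated | no extra step |
| Equal treatment | induction matching the terms of two subset sums | not treated | relabeling |

The original proof writes out equal treatment for gradient ascent and one of the two gradient terms, and leaves the rest to analogy. It also records only that the weights are non-negative. The proof below covers both terms, the projection, ADAM and strict positivity.

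## 6 Conclusion

In this work, we gave a short proof of the main theorem on TreeGrad-Ranker together with the $O(L)$-time gradient computation behind it. The key fact is that conditioning on one move down the tree keeps the features independent and changes a single inclusion probability. The chain rule then gives the gradient on the whole closed cube, and averaging and relabeling give the axioms. Our results concern exact arithmetic; we have not studied the floating-point behavior of TreeBayes.

## Appendix A: Missing Proofs

**Lemma 1 (restated).** *Eq. (5) holds whenever $q\ne0$. If $y\in[0,1]$, then $q\ge w>0$ and $y/q\in[0,1]$.*

*Proof.* Split the sum (2) for $f_v$ according to whether $i\in S$, and apply Eq. (1):

$$
\overline f_v(y)=y\,\overline f_a(1)+(1-y)w\,\overline f_a(0)+(1-y)(1-w)\,\overline f_b(0).
$$

The three coefficients are $y$, $q-y$ and $1-q$. Since $\overline f_a$ is affine in its $i$-th argument, the first two terms add up to $q\,\overline f_a(y/q)$. For $y\in[0,1]$, both $q-w=(1-w)y$ and $q-y=(1-y)w$ are non-negative. ∎

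**Proposition 1 (restated).** *For every $\mathbf z\in[0,1]^N$, Algorithm 1 outputs $\nabla\overline f_{\mathbf x}(\mathbf z)$ in $O(L)$ time and $O(N+D)$ working space.*

*Proof.* We show by induction on the height of $v$ that, for any $\mathbf z\in[0,1]^N$ and any $\mathbf g$ and $p$,

> `traverse(v, p)` returns $\overline f_v(\mathbf z)$, adds $p\,\nabla\overline f_v(\mathbf z)$ to $\mathbf g$, and leaves $\mathbf z$ as it found it.

At a leaf, $\overline f_v$ is the constant $\varrho_v$, so the claim holds. At any other node, Lemma 1 shows that $q>0$ and that both recursive calls are made at points of the cube. By induction, $B=\overline f_b(0)$ and $A=\overline f_a(y/q)$, so line 6 returns the right-hand side of Eq. (5).

For $j\ne i$, the two calls add $p$ times the right-hand side of Eq. (6) to $g_j$. After line 4 we have $g_i=pq\,\nabla_i\overline f_a(y/q)$. Line 5 therefore sets $g_i$ to its initial value $s$ plus $p$ times the right-hand side of Eq. (7). It also restores $z_i$, which completes the induction.

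Each of the $2L-1$ nodes is visited once at constant cost, and initializing $\mathbf g$ takes $N<L$ steps. The memory consists of two arrays of length $N$ and at most $D+1$ stack frames of constant size. ∎

**Theorem 1 (restated).** *For either optimizer, $\boldsymbol\zeta$ has the form (8) and satisfies dummy, monotonicity, equal treatment and symmetry. For $U=f_{\mathbf x}$, it is computed in $O(TL)$ time and $O(L)$ space.*

*Proof.* **Averaging.** The score $\zeta_i(U)$ is the mean of $\nabla_i\overline U$ over the $2T$ points $\mathbf z^{(t)}$ and $\mathbf 1_N-\mathbf z^{(t)}$, all of which lie in the cube. Let $\omega_i(\cdot\,;U)$ be the mean of the distributions $P_{i,\mathbf z}$ over these points. The two distributions with $t=1$ give every set probability $2^{1-N}$, so Eq. (3) yields Eq. (8). In particular,

$$
\min_{S\subseteq[N]\setminus i}\Delta_iU(S)\le\zeta_i(U)\le\max_{S\subseteq[N]\setminus i}\Delta_iU(S),
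$$

which gives dummy and monotonicity.

**Relabeling.** By Eq. (2), $\overline{\sigma U}(\sigma\mathbf z)=\overline U(\mathbf z)$, and hence $\nabla\overline{\sigma U}(\sigma\mathbf z)=\sigma\nabla\overline U(\mathbf z)$. Every other operation of either optimizer applies the same scalar function to each coordinate, and each initial vector has equal entries. Applying $\sigma$ to every vector in the run on $U$ therefore gives the run on $\sigma U$. This proves symmetry. The hypothesis of equal treatment says that $\sigma U=U$ for the transposition $\sigma=(i\ j)$. Then $\boldsymbol\zeta(U)=\sigma\boldsymbol\zeta(U)$, that is, $\zeta_i(U)=\zeta_j(U)$.

**Cost.** For $U=f_{\mathbf x}$, an iteration makes two calls to Algorithm 1 and updates a constant number of vectors of length $N<L$. Proposition 1 gives the stated bounds. ∎
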